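# TRUSS TOPOLOGY DESIGN WITH CATALOGUE SIZES AND MANY LOAD CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal and Bendsøe proved that a convex problem in the displacements solves the minimum compliance truss problem when the bar volumes range over intervals. Their theorem is extended here to volumes taken from closed catalogues with gaps at most $\Delta$, and to the worst of $k$ load cases. For $n$ degrees of freedom, some catalogue design is at least as stiff as the continuous optimum in every load case and uses additional volume at most $C\Delta n\sqrt{\min\{n,1+\log k\}}$, where $C$ is a large absolute constant. The case $\Delta=0$, $k=1$ is the original theorem. For single loads and rank-one bars, known rounding methods give this bound with $k$ in place of $1+\log k$. Spring systems show that the new bound has the best possible order when $k\ge n^2$ and when $k$ is bounded.

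**Key words.** truss topology design, multiple loads, discrete sizes, discrepancy

**AMS subject classifications.** 74P05, 90C11, 90C25

## 1. Introduction

Minimum compliance design on a ground structure is well understood when the bar volumes vary continuously. Ben-Tal and Bendsøe [5, Thm. 4] showed that the multipliers of a convex displacement problem form a globally optimal truss, for one load or a weighted sum of loads. Ben-Tal and Nemirovskii [6] treated the worst of several loads. When the bars must come from a catalogue, the continuous problem gives a lower bound, which Achtziger and Stolpe [1] use for branch-and-bound. This paper asks how much extra material a catalogue design needs to reach that bound.

Consider $m$ bars with volumes $t_i$ and $n$ degrees of freedom. The stiffness matrix is $A(t)=\sum_i t_iA_i$. Load case $r$, for $r=1,\dots,k$, is a matrix $F_r$ with $n$ rows. One column describes a single load, and several columns describe a weighted sum of loads. The *compliance* of a stiffness matrix $K\succeq0$ is

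$$\varphi_r(K)=\sup_X\{\langle F_r,X\rangle-\tfrac12\langle X,KX\rangle\},\qquad \langle X,Y\rangle=\operatorname{tr}X^TY. \tag{1.1}$$

It equals $\frac12\langle F_r,X\rangle$ if $KX=F_r$, and is infinite if this equation has no solution. It is nonincreasing in $K$. The continuous design problem is

$$(P1)\qquad \min\Big\{\max_r\varphi_r(A(t)):\ \sum_it_i=v,\ \ L\le t\le U\Big\}.$$

A *catalogue* for bar $i$ is a closed set $T_i\subseteq[L_i,U_i]$ containing both endpoints. Examples are a finite list of sizes, and a set $\{0\}\cup[a,U_i]$, which forbids thin bars. Let $\Delta$ be the greatest length of a component of any $[L_i,U_i]\setminus T_i$, with $\Delta=0$ if there is none. The catalogue problem is

$$(PT)\qquad \operatorname{val}(v)=\min\Big\{\max_r\varphi_r(A(t)):\ \sum_it_i\le v,\ \ t_i\in T_i\Big\}.$$

The bound $L_i=0$ is allowed, so rounding may delete bars and create mechanisms.

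The closest earlier results concern rank-one matrices and come from experimental design and network design. For the single criterion $\operatorname{tr}A(t)^{-1}$, a volume of order $n\Delta/\epsilon$ permits rounding with relative loss $\epsilon$ [15], [12]. For all loads at once, order $n\Delta/\epsilon^2$ suffices [2], [13].

To lose no stiffness under $k$ single loads, one can combine two known steps. A basic solution of the linear equations that fix the displacements, or that fix $A(t)$, leaves at most $n\min\{k,n\}$ bars between catalogue sizes. The spectral rounding of Lau and Zhou [13] then rounds a fractional volume $V$ at extra cost $O(\epsilon V+n\Delta/\epsilon)$. The resulting additional volume is

$$O\big(\Delta n\sqrt{\min\{n,k\}}\big). \tag{1.2}$$

A factor $\sqrt{\log k}$ appears in the graph sketches of Lau, Wang, and Zhou [11, Thm. 1.5]. That theorem concerns Laplacians of unweighted graphs, allows arbitrary new edge weights, and carries a further factor $\log^3n$.

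## 2. Summary of results

Throughout, logarithms without a base are natural and

$$\ell=\min\{n,\ 1+\log k\}.$$

The main result, Theorem 2 in §3, replaces (1.2) by $O(\Delta n\sqrt\ell)$. It holds for positive semidefinite $A_i$ of any rank and for load cases with any number of columns. For polynomially many loads, $k\ge n$, the factor $n^{3/2}$ in (1.2) becomes $n\sqrt{\log n}$.

The construction is described in §4 and analyzed in §5. A small reserve of material is added first, so that every undecided bar is weak compared with the reserve. The undecided bars are then rounded by a balanced random choice, whose error the reserve absorbs in all load cases. This works when a fixed part of the structure supplies a constant share of the stiffness. A preliminary pass, which deletes no bar, creates such a part.

Section 6 treats a volume limit that cannot be exceeded. Section 7 proves a lower bound of order $\Delta n\sqrt{\min\{n,\log(2+k/n)\}}$.

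Several ingredients are borrowed.

- The random choice is the Gram–Schmidt walk [4], the constructive form of Banaszczyk's theorem [3]. Appending unit vectors to its input is an idea of [9].
- Maximizing a determinant to make the remaining vectors short is used in [7, Lemma 1].
- Lemma 1 is the argument of [10], and the Gaussian averaging in Lemma 2 follows the method used in [16].
- Rounding one binary digit at a time, and obtaining lower bounds from volumes, are techniques of [14].

## 3. A displacement-based formulation for catalogue design

The data are assumed to satisfy:

(A1) $0\le L_i\le U_i<\infty$ for every $i$;

(A2) every $A_i$ is a symmetric positive semidefinite $n\times n$ matrix;

(A3) $A(t^0)$ is positive definite for some $t^0$ feasible in $(P1)$.

Let $\mathcal D$ consist of all $z=(X_1,\dots,X_k,\mu)$ with $\mu\ge0$, $\sum_r\mu_r=1$, and $X_r=0$ whenever $\mu_r=0$. The energy of bar $i$,

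$$\mathcal E_i(z)=\sum_{r:\mu_r>0}\frac{\langle X_r,A_iX_r\rangle}{2\mu_r},$$

is convex on the convex set $\mathcal D$. Hence the following problem is convex.

PROBLEM $(P2)$.

$$\min_{z\in\mathcal D,\ \lambda\in\mathbb R}\Big\{\lambda v-\sum_r\langle F_r,X_r\rangle+\sum_i\max\{(\mathcal E_i(z)-\lambda)U_i,\ (\mathcal E_i(z)-\lambda)L_i\}\Big\}.$$

Put $\mathcal L(t,z)=\sum_r\langle F_r,X_r\rangle-\sum_it_i\mathcal E_i(z)$. A feasible design $\bar t$ is a *multiplier* of a solution $(\bar z,\bar\lambda)$ if $(\bar t,\bar z)$ is a saddle point of $\mathcal L$. For $k=1$, these are the problem and the multipliers of [5]. The following continuous statement is essentially known [5], [6].

**THEOREM 1.** *Under* (A1)–(A3), *both problems have solutions and* $\min(P1)=-\min(P2)$. *The multipliers of any solution of* $(P2)$ *are the solutions of* $(P1)$.

*Proof.* By (1.1), $\sup_z\mathcal L(t,z)=\max_r\varphi_r(A(t))$. By linear programming duality, $-\min_t\mathcal L(t,z)$ is the minimum over $\lambda$ of the objective of $(P2)$. The function $\mathcal L$ is affine in $t$, which ranges over a polytope, and concave in $z$. The minimax theorem [8] gives equality of the values and a solution of $(P1)$.

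By (A3), $\sum_{\mu_r>0}\|X_r\|_F^2/\mu_r$ is bounded along a minimizing sequence for $(P2)$. A subsequence therefore converges to a point of $\mathcal D$. There each $\mathcal E_i$ is at most its lower limit, so this point is optimal. When the two values agree, the saddle points are exactly the pairs of solutions. $\square$

**THEOREM 2** (main result). *There is an absolute constant $C$ with the following property. Assume* (A1) *and* (A2), *and let $L\le\bar t\le U$. Then there is a design $t$, in which each $t_i$ is the nearest point of $T_i$ below or above $\bar t_i$, such that*

$$\varphi_r(A(t))\le\varphi_r(A(\bar t))\quad(r=1,\dots,k),\qquad \sum_it_i\le\sum_i\bar t_i+C\Delta n\sqrt\ell. \tag{3.1}$$

*If* (A3) *also holds, taking for $\bar t$ a multiplier of a solution of* $(P2)$ *gives*

$$\operatorname{val}\big(v+C\Delta n\sqrt\ell\big)\ \le\ -\min(P2)\ \le\ \operatorname{val}(v). \tag{3.2}$$

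A bar with $\bar t_i\in T_i$ keeps its volume. Thus $\Delta=0$ gives $t=\bar t$, and for $k=1$ one recovers Theorems 1 and 4 of [5]. The proof occupies the next two sections.

## 4. An algorithm for rounding to the catalogue

For matrices $K_i$ and numbers $w_i$, write $K_S=\sum_{i\in S}K_i$ and $w(S)=\sum_{i\in S}w_i$. The following result is used as stated in [4, Thm. 1.4].

**Gram–Schmidt walk.** *Given vectors $v_i$ of Euclidean norm at most $1$ and numbers $\chi_i^0\in[-1,1]$, a randomized polynomial-time algorithm produces signs $\chi_i\in\{-1,1\}$ such that*

$$\mathbb E\exp\Big\langle\theta,\sum_i(\chi_i-\chi_i^0)v_i\Big\rangle\le\exp(20\|\theta\|^2)\quad\text{for all }\theta. \tag{4.1}$$

Algorithm A receives matrices $B\succ0$ and $K_i\succeq0$, $i\in I$, of order at most $n$. It also receives weights $w_i\in[0,1]$, a number $p\in[\frac14,\frac12]$, and a number $\alpha\ge1$ such that

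$$K_I\preceq\alpha B. \tag{4.2}$$

Its parameters are

$$\beta=10^{-3},\qquad \eta=\frac{\beta}{24\alpha},\qquad \Lambda=1000(1+\alpha)\sqrt\ell.$$

It seeks a set $S\subseteq I$ with

$$\varphi_r(B+K_S)\le\varphi_r(B+pK_I)\quad\text{for all }r, \tag{4.3}$$

$$w(S)\le p\,w(I)+10n\Lambda/\eta, \tag{4.4}$$

$$K_I\preceq25000\,K_S. \tag{4.5}$$

**ALGORITHM A** [One rounding pass]

(A.0) *Normalization.* Discard the indices with $K_i=0$, and return $S=\emptyset$ if none remain. Change coordinates, in the loads as well, so that $B+pK_I=\mathrm{Id}$. Set $\tau_i=\operatorname{tr}K_i$.

(A.1) *Reserve.* With $E=\sum_{i\in I}e_iK_i$, solve

$$\max_e\Big\{\log\det E-\frac1\Lambda\sum_ie_i:\ \min\{\Lambda\tau_i,\eta\}\le e_i\le\eta\Big\}.$$

Determinants and inverses of $E$ are taken on its range, which is the range of $K_I$. Put $J=\{i:e_i=\eta\}$ and $I'=I\setminus J$.

(A.2) *Random choice.* Let $\mathbf e_i$ denote the unit vectors of $\mathbb R^{I'}$. Run the Gram–Schmidt walk on

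$$v_i=\tfrac1{\sqrt3}\big(\mathbf e_i,\ \Lambda E^{-1/2}K_iE^{-1/2},\ w_i\big),\qquad \chi^0_i=2(p+e_i)-1\qquad(i\in I'),$$

with the Frobenius norm in the middle component. Put $S_0=\{i\in I':\chi_i=1\}$.

(A.3) *Completion.* Solve the semidefinite program

$$\min\Big\{\sum_{i\in I'}d_i:\ 0\le d_i\le1,\ \ \sum_{i\in I'}(1-d_i)K_i\preceq\frac6\beta(E+K_{S_0})\Big\}. \tag{4.6}$$

Put $S=S_0\cup J\cup\{i\in I':d_i>\frac12\}$.

(A.4) Return $S$ if (4.3) and (4.4) hold. Otherwise go back to (A.2).

Condition (4.2) can fail when bars may vanish. The full algorithm, stated for $\Delta>0$, therefore makes two passes for each binary digit.

**ALGORITHM B** [Rounding a design $\bar t$]

(B.0) Let $a_i\le\bar t_i\le a_i+g_i$ be the nearest points of $T_i$, and put $w_i=g_i/\Delta$. Define $t(x)_i=a_i+g_ix_i$, and choose $x\in[0,1]^m$ with $t(x)=\bar t$. Round each $x_i$ up to a multiple of $2^{-h}$, where $h=\lceil\log_2m\rceil$.

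For $j=h,h-1,\dots,1$, perform (B.1)–(B.4). Then return $t(x)$.

(B.1) Put $I=\{i:2^jx_i\text{ is odd}\}$, $B=A(t(x-2^{-j}\mathbf 1_I))$, and $K_i=2^{1-j}g_iA_i$. The current stiffness is $B+\frac12K_I$. Restrict to its range, and ignore load cases of infinite compliance.

(B.2) Apply Algorithm A to the base $B+\frac14K_I$ and the matrices $\frac34K_i$, $i\in I$, with $p=\frac13$ and $\alpha=3$. Call the result $S_1$.

(B.3) Apply Algorithm A to the base $B+K_{S_1}$ and the matrices $K_i$, $i\in I\setminus S_1$, with $p=\frac14$ and $\alpha=25000$. Call the result $S_2$.

(B.4) Replace $x$ by $x-2^{-j}\mathbf 1_I+2^{1-j}\mathbf 1_{S_1\cup S_2}$.

## 5. Analysis of Algorithms A and B

The first lemma controls the rounding error in one load case.

**LEMMA 1.** *Let $G\succeq\mathrm{Id}$, and let the random vector $\xi$ satisfy*

$$\mathbb E\exp(a^T\xi)\le\exp(15\,a^TG^{-1}a)\quad\text{for all }a. \tag{5.1}$$

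*Let $M$ be a linear map into a Euclidean space with $\|M\delta\|^2\le\sigma^2\delta^TG\delta$ for all $\delta$. Then, with probability at least $1-e^{-4\ell}$,*

$$\|M\xi\|^2\le60\|M\|_F^2+480\,\ell\sigma^2.$$

*If $M$ is scalar valued, then $|M\xi|\le24\sigma\sqrt\ell$ with probability at least $1-e^{-4\ell}$.*

*Proof.* We may assume $\sigma>0$. Put $Q=MG^{-1/2}$ and $\rho=1/(120\sigma^2)$, and let $g$ be a standard Gaussian vector. Since $\|Q\|\le\sigma$,

$$\mathbb Ee^{\rho\|M\xi\|^2}=\mathbb Ee^{\sqrt{2\rho}\,g^TM\xi}\le\mathbb Ee^{30\rho\|Q^Tg\|^2}=\det(\mathrm{Id}-60\rho QQ^T)^{-1/2}\le e^{60\rho\|Q\|_F^2}.$$

The last step uses $(1-y)^{-1/2}\le e^y$ on $[0,\frac12]$. By Markov's inequality, $\|M\xi\|^2\le60\|Q\|_F^2+480\ell\sigma^2$ with the stated probability. Finally $\|Q\|_F\le\|M\|_F$, and in the scalar case $\|Q\|_F\le\sigma$. $\square$

The second lemma shows that the completion step adds only $O(n)$ bars. It does not require independence.

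**LEMMA 2.** *Let $E\succ0$ have order $n'\le n$, and let $K_i\succeq0$ satisfy $\operatorname{tr}E^{-1}K_i\le1$ for $i\in I'$. Suppose that a random set $S_0\subseteq I'$ satisfies*

$$\mathbb E\exp\Big(-\sum_{i\in S_0}q_i\Big)\le\exp\Big(-\beta\sum_{i\in I'}\min\{q_i,1\}\Big)\quad\text{for all }q\ge0. \tag{5.2}$$

*Then the value of* (4.6) *is at most $54n/\beta^2$ with probability at least $\frac34$.*

*Proof.* Define

$$P=E+K_{S_0},\qquad \psi(u)=\sum_{i\in I'}\min\{u^TK_iu,1\},\qquad \Xi=\int_{\mathbb R^{n'}}e^{-u^TPu+\beta\psi(u)/2}\,du.$$

*An upper bound for $\Xi$.* Let $\nu=\beta/4$. For $q\ge0$,

$$e^{-\beta\min\{q,1\}/2}\le1-\nu\min\{q,1\}\le1-\nu+\nu e^{-q}.$$

Let $R$ contain each index of $I'$ independently with probability $\nu$. By (5.2),

$$\mathbb E\,\Xi\le\int e^{-u^TEu-\beta\psi(u)/2}du\le\mathbb E\int e^{-u^T(E+K_R)u}du=\pi^{n'/2}\,\mathbb E\det(E+K_R)^{-1/2}.$$

For any $V\succeq E$, the matrix $Y=V^{-1/2}K_iV^{-1/2}$ has trace $y\le1$. Hence

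$$1-\nu+\nu\det(\mathrm{Id}+Y)^{-1/2}\le1-\nu+\frac{\nu}{\sqrt{1+y}}\le1-\frac{\nu y}4\le e^{-\nu y/4}\le\det\Big(\mathrm{Id}+\frac\nu2Y\Big)^{-1/2}.$$

So replacing the random coefficient of one $K_i$ by the constant $\nu/2$ does not decrease the expected value of $\det^{-1/2}$. Replace all coefficients in turn, and put $H=E+\frac\nu2K_{I'}$. Markov's inequality gives, with probability at least $\frac34$,

$$\Xi\le4\pi^{n'/2}(\det H)^{-1/2}. \tag{5.3}$$

Fix an outcome satisfying (5.3).

*A lower bound for $\Xi$.* Given $Z\succeq0$, let $u$ be a centered Gaussian vector with covariance $\Sigma=Z+H^{-1}$. Jensen's inequality with respect to its density gives

$$\log\Xi\ge\tfrac12\log\det(2\pi e\Sigma)-\operatorname{tr}\Sigma P+\tfrac\beta2\,\mathbb E\psi(u). \tag{5.4}$$

The variable $q=u^TK_iu$ has mean $y=\operatorname{tr}\Sigma K_i$ and second moment at most $3y^2$. For $0<b\le1$ we have $\min\{q,1\}\ge bq-b^2q^2/4$. Choosing $b=2/(3\max\{y,1\})$ yields

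$$\mathbb E\min\{q,1\}\ge\tfrac13\min\{y,1\}\ge\tfrac13\min\{\operatorname{tr}ZK_i,1\}.$$

Also $\det\Sigma\ge\det H^{-1}$ and $\operatorname{tr}H^{-1}P\le2n/\nu=8n/\beta$. Since $\log4-\frac12\log(2e)<1$, (5.3) and (5.4) imply

$$\sum_{i\in I'}\min\{\operatorname{tr}ZK_i,1\}-\frac6\beta\operatorname{tr}ZP\le\frac6\beta\Big(\frac{8n}\beta+1\Big)\le\frac{54n}{\beta^2}\quad\text{for all }Z\succeq0.$$

*Duality.* The left side is the minimum over $d\in[0,1]^{I'}$ of

$$\sum_id_i+\operatorname{tr}Z\Big(\sum_i(1-d_i)K_i-\frac6\beta P\Big).$$

This function is affine in each variable and $d$ ranges over a compact convex set. The minimum over $d$ and the supremum over $Z$ may therefore be interchanged [8]. The resulting problem is (4.6). $\square$

**THEOREM 3.** *For the input specified in* §4, *each trial of Algorithm* A *satisfies* (4.5). *With probability at least $\frac12$ it also satisfies* (4.3) *and* (4.4).

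*Proof.* *The reserve.* The derivative of the objective of (A.1) with respect to $e_i$ is $\operatorname{tr}E^{-1}K_i-1/\Lambda$. For $i\in I'$ the upper bound is inactive, so

$$\operatorname{tr}E^{-1}K_i\le1/\Lambda,\qquad e_i\ge\Lambda\tau_i\qquad(i\in I'). \tag{5.5}$$

In particular $\|v_i\|\le1$ in (A.2). If $e_i$ exceeds its lower bound, then $\operatorname{tr}E^{-1}K_i\ge1/\Lambda$. Since $\sum_i\tau_i\le n/p\le4n$,

$$\sum_{i\in I}e_i\le\Lambda\sum_i\tau_i+\Lambda\sum_ie_i\operatorname{tr}E^{-1}K_i\le5n\Lambda,\qquad |J|\le5n\Lambda/\eta. \tag{5.6}$$

By (4.2) and the normalization,

$$E\preceq\eta K_I\preceq\tfrac14B\preceq\mathrm{Id},\qquad B^{-1}\preceq(1+\alpha)\mathrm{Id}. \tag{5.7}$$

*Proof of* (4.5). Every index outside $S$ lies in $I'$ and has $d_i\le\frac12$. Thus

$$K_I\preceq K_S+\frac{12}\beta(E+K_{S_0})\preceq\Big(1+\frac{12}\beta\Big)K_S+\frac12K_I,$$

which gives (4.5).

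*The rounding error.* For $i\in I'$ put $\xi_i=\mathbf 1_{S_0}(i)-p-e_i=(\chi_i-\chi_i^0)/2$. For $\delta\in\mathbb R^{I'}$ write

$$N(\delta)=\sum_{i\in I'}\delta_iK_i,\qquad \tilde N(\delta)=E^{-1/2}N(\delta)E^{-1/2}.$$

The Gram matrix $G$ of the vectors $\sqrt3\,v_i$ satisfies

$$\delta^TG\delta=\|\delta\|^2+\Lambda^2\|\tilde N(\delta)\|_F^2+\Big(\sum_iw_i\delta_i\Big)^2. \tag{5.8}$$

Taking $\theta=\frac32\sum_i(G^{-1}a)_iv_i$ in (4.1) gives (5.1). By Lemma 1, except with probability $e^{-4\ell}$,

$$\Big|\sum_iw_i\xi_i\Big|\le24\sqrt\ell. \tag{5.9}$$

Put $N=N(\xi)$ and consider the intermediate stiffness matrix

$$K'=B+K_{S_0}+(p+\eta)K_J=\mathrm{Id}+E+N.$$

We have $B\preceq K'\preceq B+K_S$. For (4.3) it is therefore enough to show $\varphi_r(K')\le\varphi_r(\mathrm{Id})$.

*Proof of* (4.3) *when $\ell=1+\log k$.* With $D=E+N$, (5.7) gives

$$\begin{aligned}(K')^{-1}&=\mathrm{Id}-D+D(K')^{-1}D\\&\preceq\mathrm{Id}-E-N+2EB^{-1}E+2NB^{-1}N\\&\preceq\mathrm{Id}-\tfrac12E-N+2(1+\alpha)N^2.\end{aligned} \tag{5.10}$$

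Let $\omega_r=\langle F_r,EF_r\rangle$. By (5.8), Lemma 1 applies to the scalar map $\delta\mapsto\langle F_r,N(\delta)F_r\rangle$ with $\sigma=\omega_r/\Lambda$. Since $E\preceq\mathrm{Id}$, it also applies to

$$M_r\delta=N(\delta)F_r=E^{1/2}\tilde N(\delta)E^{1/2}F_r$$

with $\sigma=\sqrt{\omega_r}/\Lambda$. By (5.5),

$$\|M_r\|_F^2=\sum_{i\in I'}\langle F_r,K_i^2F_r\rangle\le\sum_{i\in I'}\tau_i\langle F_r,K_iF_r\rangle\le\omega_r/\Lambda.$$

Outside an event of probability at most $(2k+1)e^{-4\ell}\le\frac14$, we thus have (5.9) and, for every $r$,

$$|\langle F_r,NF_r\rangle|\le\frac{24\sqrt\ell}{\Lambda}\,\omega_r\le\frac{\omega_r}4,\qquad \|NF_r\|_F^2\le\Big(\frac{60}\Lambda+\frac{480\ell}{\Lambda^2}\Big)\omega_r\le\frac{\omega_r}{8(1+\alpha)}.$$

Substitution in (5.10) gives $\langle F_r,(K')^{-1}F_r\rangle\le\langle F_r,F_r\rangle$.

*Proof of* (4.3) *when $\ell=n$.* The unit sphere in the range of $E$ has a $\frac14$-net of at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Apply Lemma 1 to $\delta\mapsto u^T\tilde N(\delta)u$, with $\sigma=1/\Lambda$, at each net point $u$. Outside an event of probability at most $(9^n+1)e^{-4n}\le\frac14$, we have (5.9) and $\|\tilde N(\xi)\|\le48\sqrt\ell/\Lambda<1$. Then $E+N\succeq0$, so $K'\succeq\mathrm{Id}$.

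*Proof of* (4.4). Given $q\ge0$, put $b_i=\min\{q_i,1\}/120$. Since $\mathbf 1_{S_0}(i)\ge\xi_i+\frac14$ and $G\succeq\mathrm{Id}$, (5.1) yields

$$\mathbb E\exp\Big(-\sum_{S_0}q_i\Big)\le\mathbb E\exp\Big(-\sum_{S_0}b_i\Big)\le\exp\sum_{I'}\Big(15b_i^2-\frac{b_i}4\Big)\le\exp\Big(-\frac18\sum_{I'}b_i\Big).$$

This implies (5.2). By (5.5), Lemma 2 applies on the range of $E$. With probability at least $\frac34$, therefore, at most $108n/\beta^2$ indices have $d_i>\frac12$. Together with (5.6) and (5.9), this gives

$$w(S)\le p\,w(I)+5n\Lambda+24\sqrt\ell+\frac{5n\Lambda}\eta+\frac{108n}{\beta^2}\le p\,w(I)+\frac{10n\Lambda}\eta.$$

The two exceptional events have total probability at most $\frac12$. $\square$

*Proof of Theorem* 2. If $\Delta=0$, take $t=\bar t$. Otherwise run Algorithm B. Step (B.0) increases no compliance and adds volume at most $m2^{-h}\Delta\le\Delta$.

Consider digit $j$. The base in (B.2) is positive definite on the chosen range, and $\frac34K_I\preceq3(B+\frac14K_I)$. This call is therefore valid, and (4.5) gives $K_I\preceq25000K_{S_1}$. It follows that the base in (B.3) is positive definite and satisfies (4.2). By Theorem 3, both calls terminate with probability one.

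By (4.3), no compliance increases along the sequence

$$B+\tfrac12K_I\ \longrightarrow\ B+K_{S_1}+\tfrac14K_{I\setminus S_1}\ \longrightarrow\ B+K_{S_1\cup S_2}.$$

The last matrix is the stiffness after (B.4). Both values of $\alpha$ are absolute constants, so (4.4) gives an absolute constant $C_1$ with

$$w(S_1)\le\tfrac13w(I)+C_1n\sqrt\ell,\qquad w(S_2)\le\tfrac14\big(w(I)-w(S_1)\big)+C_1n\sqrt\ell.$$

Hence $w(S_1\cup S_2)\le\frac12w(I)+2C_1n\sqrt\ell$, and digit $j$ adds volume at most $2^{2-j}C_1\Delta n\sqrt\ell$.

After digit $j$, every $x_i$ is a multiple of $2^{1-j}$ in $[0,1]$. At the end $x\in\{0,1\}^m$, and summing over $j$ proves (3.1) with $C=1+4C_1$.

The first inequality in (3.2) follows from (3.1) and Theorem 1. For the second, any catalogue design of volume at most $v$ can be enlarged to a feasible design of $(P1)$, and this increases no compliance. $\square$

Algorithm B makes $2\lceil\log_2m\rceil$ calls to Algorithm A, each with at most two trials on average. The constant obtained is far too large for practical use, and no attempt has been made to reduce it.

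## 6. Catalogue design within the prescribed volume

When the limit $v$ cannot be exceeded, the additional volume can be traded for a small loss of stiffness.

**THEOREM 4.** *Assume* (A1)–(A3), *let $\bar t$ solve* $(P1)$, *and let $\epsilon>0$. If*

$$v-\sum_iL_i\ge(1+1/\epsilon)\,C\Delta n\sqrt\ell,$$

*then some catalogue design $t$ of volume at most $v$ has $\varphi_r(A(t))\le(1+\epsilon)\varphi_r(A(\bar t))$ for all $r$. In particular, $t$ solves* $(PT)$ *within a factor $1+\epsilon$.*

*Proof.* Put $\hat t=L+(\bar t-L)/(1+\epsilon)$. Its volume is at most $v-C\Delta n\sqrt\ell$, and $A(\hat t)\succeq A(\bar t)/(1+\epsilon)$. Apply (3.1) to $\hat t$. $\square$

For $A_i=b_ib_i^T$, $T_i=\{0,1\}$, and single loads, $(PT)$ selects $v$ experiments so as to minimize the largest variance of $k$ prescribed linear predictions. For $\epsilon\le1$, Theorem 4 needs $v$ of order $n\sqrt\ell/\epsilon$. This improves the order $n/\epsilon^2$ of [2] when $\epsilon$ is small compared with $\ell^{-1/2}$.

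## 7. Examples requiring additional volume

**THEOREM 5.** *There is an absolute constant $c>0$ such that, for all $n,k\ge1$, some instance satisfying* (A1)–(A3), *with rank-one matrices, $\Delta=1$, and at most $k$ single loads, has the following property. Every catalogue design with $\max_r\varphi_r(A(t))\le-\min(P2)$ has volume at least*

$$v+c\,n\sqrt{\min\{n,\log(2+k/n)\}}.$$

The examples rest on a volume estimate. Vectors in $\mathbb R^M$, where $M=d(d-1)/2$, are indexed by the pairs $a<b$ in $\{1,\dots,d\}$.

**LEMMA 3.** *For every $d\ge2$ there is $x\in[0,1]^M$ such that, for all $z\in\mathbb Z^M$,*

$$\max_{u\in\{-1,1\}^d}\sum_{a<b}(z_{ab}-x_{ab})u_au_b>\frac{d^{3/2}}{1040}.$$

*Proof.* Let $\theta=1/(13\sqrt d)$. For $y\in[-\theta,\theta]^M$, let $Y(y)$ be the symmetric matrix with zero diagonal and entries $\sin(\pi y_{ab}/2)$. Put $\mathcal G=\{y:\|Y(y)\|\le1\}$, a set symmetric about the origin.

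For $y$ uniform in the cube and a fixed unit vector $u$, Hoeffding's inequality gives

$$\Pr\{|u^TY(y)u|>\tfrac12\}\le2e^{-1/(4\pi^2\theta^2)}\le2e^{-4d}.$$

A union bound over a $\frac14$-net of at most $9^d$ points shows that $\mathcal G$ fills at least half of the cube. Thus $\operatorname{vol}\mathcal G\ge\theta^M$.

For $y\in\mathcal G$, let $u$ be the sign vector of a centered Gaussian vector with covariance $\mathrm{Id}+Y(y)$. The classical arcsine identity gives $\mathbb Eu_au_b=y_{ab}$. Consequently, for $T>0$, the set

$$\mathcal A=\Big\{\delta:\ \sum_{a<b}\delta_{ab}u_au_b\le T\ \text{ for all }u\in\{-1,1\}^d\Big\}$$

lies in $T$ times the polar of $\operatorname{conv}\mathcal G$.

By the Blaschke–Santaló inequality [17], the volumes of a symmetric convex body and its polar have product at most the squared volume of the Euclidean unit ball. The latter is at most $(2\pi e/M)^M$. With $T=M\theta/20\ge d^{3/2}/1040$, it follows that

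$$\operatorname{vol}\mathcal A\le\Big(\frac{2\pi eT}{M\theta}\Big)^M<1.$$

The sets $z-\mathcal A$, $z\in\mathbb Z^M$, therefore do not cover the unit cube. Any uncovered point is a suitable $x$. $\square$

*Proof of Theorem* 5. Suppose first that $k<4n$ or $n=1$. Take $A_i=\mathbf e_i\mathbf e_i^T$ and $T_i=\{0,1\}$ for $i=1,\dots,n$, the single load $(1,\dots,1)^T$, and $v=n/2$. A catalogue design has finite compliance only if its volume is $n$. The excess $n/2$ is of the required order.

Otherwise put $d=\min\{n,\lfloor\log_2(k/n)\rfloor\}\ge2$, and form $\lfloor n/d\rfloor$ disjoint blocks of $d$ coordinates. Tie each of the $n$ coordinates to the ground by a spring with matrix $\mathbf e_a\mathbf e_a^T$ and catalogue $\{1\}$. Join each pair in a block by a spring with matrix $(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^T$ and catalogue $\{0,1\}$.

Let $\bar t$ equal the point $x$ of Lemma 3 on the pairs of each block, and let $v$ be its total volume. For every $u$ that is a sign vector on one block and zero elsewhere, introduce the load

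$$f_u=\bar Au/\sqrt{u^T\bar Au},\qquad \bar A=A(\bar t).$$

There are at most $n2^d\le k$ loads. Each has compliance $\frac12$ at $\bar t$, so $-\min(P2)\le\frac12$.

Let $t$ be a catalogue design with all compliances at most $\frac12$, and put $\delta=t-\bar t$. Testing (1.1) with $u/\sqrt{u^T\bar Au}$ gives

$$0\le u^T(A(t)-\bar A)u=2\sum_{a<b}\delta_{ab}(1-u_au_b),$$

where the sum runs over the block of $u$. Choosing $u$ by Lemma 3 shows that $\sum_{a<b}\delta_{ab}>d^{3/2}/1040$ in every block. There are at least $n/(2d)$ blocks, so the additional volume exceeds $n\sqrt d/2080$. Finally, $d$ is at least a constant times $\min\{n,\log(2+k/n)\}$. $\square$

Theorems 2 and 5 agree in order when $k$ is bounded, and when $k\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. For the remaining values of $k$ they differ by a factor of at most $O(\sqrt{\log 2n})$, and the exact order is not determined here.

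## REFERENCES

[1] W. ACHTZIGER AND M. STOLPE (2007), *Truss topology optimization with discrete design variables—Guaranteed global optimality and benchmark examples*, Struct. Multidiscip. Optim., 34, pp. 1–20.

[2] Z. ALLEN-ZHU, Y. LI, A. SINGH, AND Y. WANG (2021), *Near-optimal discrete optimization for experimental design: A regret minimization approach*, Math. Program., 186, pp. 439–478.

[3] W. BANASZCZYK (1998), *Balancing vectors and Gaussian measures of n-dimensional convex bodies*, Random Structures Algorithms, 12, pp. 351–360.

[4] N. BANSAL, D. DADUSH, S. GARG, AND S. LOVETT (2019), *The Gram–Schmidt walk: A cure for the Banaszczyk blues*, Theory Comput., 15, Article 21.

[5] A. BEN-TAL AND M. P. BENDSØE (1993), *A new method for optimal truss topology design*, SIAM J. Optim., 3, pp. 322–358.

[6] A. BEN-TAL AND A. NEMIROVSKII (1994), *Potential reduction polynomial time method for truss topology design*, SIAM J. Optim., 4, pp. 596–612.

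[7] A. BROWN, A. LADDHA, AND M. SINGH (2024), *Maximizing the minimum eigenvalue in constant dimension*, arXiv:2401.14317.

[8] K. FAN (1953), *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A., 39, pp. 42–47.

[9] C. HARSHAW, F. SÄVJE, D. A. SPIELMAN, AND P. ZHANG (2024), *Balancing covariates in randomized experiments with the Gram–Schmidt walk design*, J. Amer. Statist. Assoc., 119, pp. 2934–2946.

[10] D. HSU, S. M. KAKADE, AND T. ZHANG (2012), *A tail inequality for quadratic forms of subgaussian random vectors*, Electron. Commun. Probab., 17, No. 52.

[11] L. C. LAU, R. WANG, AND H. ZHOU (2024), *Spectral sparsification by deterministic discrepancy walk*, arXiv:2408.06146.

[12] L. C. LAU AND H. ZHOU (2022a), *A local search framework for experimental design*, SIAM J. Comput., 51, pp. 900–951.

[13] L. C. LAU AND H. ZHOU (2022b), *A spectral approach to network design*, SIAM J. Comput., 51, pp. 1018–1064.

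[14] L. LOVÁSZ, J. SPENCER, AND K. VESZTERGOMBI (1986), *Discrepancy of set-systems and matrices*, European J. Combin., 7, pp. 151–160.

[15] A. NIKOLOV, M. SINGH, AND U. TANTIPONGPIPAT (2022), *Proportional volume sampling and approximation algorithms for A-optimal design*, Math. Oper. Res., 47, pp. 847–877.

[16] R. I. OLIVEIRA (2016), *The lower tail of random quadratic forms with applications to ordinary least squares*, Probab. Theory Related Fields, 166, pp. 1175–1194.

[17] G. PISIER (1989), *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, U.K.
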